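# Simulated annealing under arbitrary noise: an exact acceptance test for trimmed objectives with bounded increments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the objective of simulated annealing is estimated by simulation, small errors in the acceptance probabilities can accumulate over a large search space. We construct a sequential acceptance test under which the noisy algorithm has exactly the law of noise-free annealing, with Barker's rule, on a smoothly trimmed version of the expected cost. The test needs independent replications and a known bound $b$ on the change of this objective between neighbors. The noise may be skewed, state dependent, of unknown scale and without moments. The expected number of simulations per iteration is finite and depends on neither the size of the search space nor the length of the run.

Suppose instead that $b$ bounds the changes of the expected cost and that the variances are known to be at most $\sigma^2$. At temperature $T$, the trimmed objective can then be kept within any $\varepsilon\le T$ of the expected cost, using $O(1+b/T+\sigma^2/(\varepsilon T))$ simulations per iteration on average. For $8\varepsilon\le b$ this order is optimal among memoryless tests, apart from a logarithmic factor in the term $b/T$. We prove corresponding bounds for moments of order $1<p<2$, and show that no memoryless test with a bounded sample size achieves any finite $\varepsilon$ on all such problems.

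**Keywords:** Detailed Balance; Heavy Tails; Simulated Annealing; Simulation Optimization.

## INTRODUCTION

We study the problem

$$\min_{i\in S} f(i),\qquad f(i)=E[Y(i,\omega)], \tag{1}$$

where $S$ is finite but possibly very large, and $f$ is accessible only through simulated values of $Y(i,\omega)$. Simulated annealing (SA) suits such spaces because local decisions produce a known global equilibrium, the Gibbs distribution. Noise destroys the detailed balance on which this property rests.

One remedy is to let the sample size grow with the iteration number. Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) proved convergence in this way for normal, suitably peaked and bounded noise, respectively.

Alrefaei and Andradóttir (1999) kept the temperature constant and reported the solution with the best accumulated average. Alkhamis (2006) combined that approach with an acceptance rule that allows for the unknown variance through Student's statistic. He showed convergence with a fixed sample size, assuming only a finite mean. The argument rests on every solution being visited infinitely often, so it does not say whether the noisy search resembles annealing. This raises the question treated here: can a statistical test, which must learn the noise level from its own observations, restore the Gibbs equilibrium at a bounded average cost per iteration?

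Exact answers are known for special noise. Ceperley and Dewing (1999) and Ball *et al.* (2018) obtained detailed balance for normal noise of known variance. For an estimated variance, Ceperley and Dewing found only an approximation, and they noted that their method excludes heavy tails. The exact test of Zhang *et al.* (2020) needs a known bound on every observed difference. The method of Sanderski *et al.* (2026) needs a known upper bound on every observation. Jacob and Thiery (2015) showed that nonnegative unbiased estimators of a nonconstant function of the mean do not exist for unrestricted real inputs. Chen *et al.* (2026) allow heavy tails in approximate log-concave sampling, but under a variance bound their batch at each step grows with the total number of steps.

In this paper we keep the dynamics exact and move the error into the objective. There are three main results.

- For arbitrary noise, given a bound on the increments of a trimmed objective, noisy SA can be made identical in law to noise-free SA on that objective, at finite expected cost (Theorem 3.1).
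- The cost bound has the optimal worst-case order among memoryless tests, over noise of a given variance, although the test is not told the variance (Theorem 4.1).
- Given bounds on a $p$th moment and on the increments of $f$, we determine the cost of a memoryless test whose equilibrium is Gibbs for an objective within a small $\varepsilon$ of $f$, up to a logarithm in one term. No bounded sample size suffices (Theorem 4.2).

The main new device is a bounded random weight, computed from ranks, whose conditional mean is zero at extreme ranks. We apply it first to the observations, so that outliers contribute nothing in expectation. We then apply it to a pilot estimate of the noise scale, so that failures of the pilot also contribute nothing. The result is a bounded, exactly unbiased estimate of the increment of one fixed function. To turn this estimate into a decision we use the Poisson thinning of Zhang *et al.* (2020) and the two-coin method of Gonçalves *et al.* (2017).

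The next section gives the setting and two sampling devices. The third section constructs the test and proves that it is exact. The fourth section treats the computational effort, and the last section discusses the limits of the results.

## SIMULATED ANNEALING WITH NOISY ACCEPTANCE TESTS

Each $i\in S$ has a set of neighbors $N(i)\subset S-\{i\}$, from which a candidate is drawn uniformly. Let $P_i$ be the law of $Y(i,\omega)$.

**Assumption 2.1:** $S$ is finite with at least two points, $j\in N(i)$ if and only if $i\in N(j)$, and the resulting graph is connected.

**Assumption 2.2:** Mutually independent observations from the laws $P_i$ can be drawn on demand.

**Definition 2.1:** An *acceptance test* is a randomized sequential procedure that observes the current law $P$ and the candidate law $Q$, and then accepts or rejects. It is memoryless: it receives no other information about the states or about earlier iterations. We write $a(P,Q)$ for its acceptance probability and $n(P,Q)$ for its expected number of observations.

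The search therefore moves from $i$ to $j\in N(i)$ with probability $a(P_i,P_j)/|N(i)|$. The test of Alkhamis (2006) accepts with probability $\exp(-[\bar D-t\hat\sigma]^+/T)$. Here $\bar D$ and $\hat\sigma$ are the mean and standard error of a sample of differences, and $t$ is a critical value.

For a deterministic objective $F$, the rule of Barker (1965) accepts with probability $1/(1+e^{(F(j)-F(i))/T})$. This is within a factor of two of the Metropolis probability. Under either rule the chain is reversible with respect to

$$\pi_i\propto |N(i)|\,e^{-F(i)/T}. \tag{2}$$

Fix $\alpha\in(0,1/2)$ and an infinitely differentiable probability density $J$ on $[0,1]$ that vanishes outside $[\alpha,1-\alpha]$. Write $\|J\|=\max J\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $J$ and may change from line to line.

Let $\psi_r(x)=\max\{-r,\min\{x,r\}\}$, and let $q_P(u)=\inf\{y:P((-\infty,y])\ge u\}$. Throughout, $Y,Y^*$ have law $P$ and $Z,Z^*$ have law $Q$, all four independent.

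**Definition 2.2:** For $R\ge0$, the *trimmed objective* of a law $P$ on the real line is

$$\theta_R(P)=\int_0^1J(u)\big\{q_P(u)+E\,\psi_R(Y-q_P(u))\big\}\,du. \tag{3}$$

It is finite for every $P$. The functional $\theta_0$ is a smoothly trimmed mean (Stigler 1973). The second term is a one-step correction of Huber type (compare Bickel 1975).

Translating $P$ translates $\theta_R(P)$ by the same amount. If $J$ is symmetric about $1/2$ and $P$ is symmetric, then $\theta_R(P)$ is the center of $P$. For other laws we have the following bound.

**Lemma 2.1.** If $P$ has a finite mean $\mu$, then $\theta_R(P)\to\mu$ as $R\to\infty$. If $E|Y-\mu|^p\le\sigma^p$ with $1<p\le2$, and $R>0$, then

$$|\theta_R(P)-\mu|\le4\|J\|\sigma^pR^{1-p}.$$

**Proof:** Subtract $\mu=\int J(u)\{q_P(u)+E(Y-q_P(u))\}du$ from (3). Since $q_P$ maps the uniform law to $P$,

$$|\theta_R(P)-\mu|\le\|J\|\,E(|Y-Y^*|-R)^+.$$

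The first claim follows by dominated convergence. The second follows from $(x-R)^+\le x^pR^{1-p}$ for $x\ge 0$ and $E|Y-Y^*|^p\le4\sigma^p$. ∎

The next lemma belongs to the theory of Bernoulli factories. For coins, results of this kind are given by Holtz *et al.* (2011) and Koskela *et al.* (2025). We include a proof because we need the dependence on the range $A$.

**Lemma 2.2.** Let $g$ be a real, periodic, infinitely differentiable function. There is a constant $C_g$ with the following property. For any known $A\ge1$, independent copies of a variable $X$ with $|X|\le A$ can be used to produce $\Gamma$ with

$$|\Gamma|\le C_g,\qquad E\Gamma=g(EX).$$

The number of copies is chosen independently of the copies and has mean at most $C_gA^2$.

**Proof:** Put $x=EX$. We first estimate $e^{\mathrm i\lambda x}$ for real $\lambda$. Let $m=\lceil(1+|\lambda|A)^2\rceil$, $h=\lambda/m$ and $\delta=|h|A$. Then $\delta\le1$ and $m\delta^2\le1$.

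Draw $\nu$ with $\Pr(\nu=k)=2^{1-k}$ for $k\ge2$, so that $E\nu=3$, and form

$$1+\mathrm ihX_1+\frac{2^{\nu-1}}{\nu!}(\mathrm ih)^\nu X_1\cdots X_\nu .$$

Its mean is $e^{\mathrm ihx}$. Since $2^{k-1}\le k!$, its modulus is at most $\sqrt{1+\delta^2}+\delta^2\le1+3\delta^2/2$. A product of $m$ independent such factors has mean $e^{\mathrm i\lambda x}$ and modulus at most $e^{3/2}$. It uses $3m\le12(1+\lambda^2)A^2$ copies on average.

Now expand $g(x)=\sum_k\hat g_ke^{\mathrm i\lambda_kx}$. Smoothness gives $\sum_k|\hat g_k|(1+\lambda_k^2)<\infty$. Let $\Sigma=\sum_k|\hat g_k|$ and choose $k$ with probability $|\hat g_k|/\Sigma$. Multiply the estimate of $e^{\mathrm i\lambda_kx}$ by $\Sigma\hat g_k/|\hat g_k|$, and let $\Gamma$ be the real part. ∎

**Lemma 2.3 (rank weights).** There is a constant $K\ge1$, depending only on $J$, with the following property. From independent draws of any law $P$ one can produce a pair $(Y,w)$ such that $Y$ has law $P$, $|w|\le K$, and

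$$E[w\,h(Y)]=\int_0^1J(u)\,h(q_P(u))\,du \tag{4}$$

for every bounded measurable $h$. The number of draws is chosen independently of the draws and has mean at most $C$.

**Proof:** Attach an independent uniform variable to every draw, and order the resulting pairs lexicographically. Given that the first pair is $(y,z)$, a further pair is smaller with probability

$$U=P((-\infty,y))+zP(\{y\}).$$

This is the randomized probability integral transform: $U$ is uniform on $[0,1]$, and $Y=q_P(U)$ almost surely.

Apply Lemma 2.2 to the indicators that further pairs are smaller than the first. Take $A=1$, and take for $g$ the extension of $J$ with period one, which is smooth. The output $w$ has conditional mean $J(U)$ given the first pair. This gives (4). ∎

## THE EXACT ACCEPTANCE TEST

The parameters of the test are $T>0$, $b>0$ and $R\ge0$. Put

$$M=T+b+2R,\qquad \tau=\theta_R(Q)-\theta_R(P),\qquad D=Z-Y .$$

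Fix a smooth periodic function $g$ with $g(x)=x$ on $[-2,2]$.

The noise scale is learned by the following *pilot*. Let $m=\lceil8\alpha^{-4}\ln(8/\alpha)\rceil$. For $\ell=0,1,2,\dots$, draw $m(\ell+1)$ new copies of $D$. Stop at the first $\ell$ for which the fraction of these copies with $|D|>2^\ell M$ is at most $\alpha^2/2$, and return $B=2^\ell M$.

**Algorithm 1** (a bounded estimate of $\tau$).

Parameters: $M$, $R$.

Step 0. Toss a fair coin. On tails, exchange $P$ and $Q$ in the steps below and change the sign of the output.

Step 1. Use Lemma 2.3 to obtain independent pairs $(Y,w_1)$ from $P$ and $(Z,w_2)$ from $Q$. Draw new observations $Y^*$ and $Z^*$.

Step 2. Apply Lemma 2.3 to independent runs of the pilot, obtaining $(B,w_3)$.

Step 3. If $B=M$, set $\Gamma=0$. Otherwise keep $B$ fixed and obtain $\Gamma$ from Lemma 2.2, with the function $g$ and $A=K^2B/M$, applied to copies of
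$$X=w_1w_2\,[\psi_B(Z-Y)-\psi_M(Z-Y)]/M .$$
Each copy is computed from a new run of Step 1.

Step 4. With the original variables of Step 1, return
$$W=w_1w_2\,\psi_M(Z-Y)+Mw_3\Gamma+w_2\psi_R(Z^*-Z)-w_1\psi_R(Y^*-Y). \tag{5}$$

The next algorithm uses the constant $C_1$ of Lemma 3.1 below.

**Algorithm 2** (one trial).

Parameters: $T$, $M$, $R$.

Step 1. Let $\hat v$ be the average of $\lceil16M/T\rceil$ independent copies of
$$\min\{(Y-Y^*)^2,M^2\}+\min\{(Z-Z^*)^2,M^2\}.$$
Set $L=64C_1(MT+2\hat v)/T^2$ and $\kappa=1/(LT)$.

Step 2. Run Algorithm 1 independently a Poisson number of times, with mean $L$. Keep each output $W$ with probability $(1+\kappa W)/2$.

Step 3. Declare success with probability
$$\min\Big\{1,\prod_{W\text{ kept}}\frac{1-\kappa W}{1+\kappa W}\Big\}.$$

**Algorithm 3** (the acceptance test).

Parameters: $T$, $b$, $R$.

Step 1. Toss a fair coin.

Step 2. On heads, run Algorithm 2 on $(P,Q)$, and accept if it succeeds. On tails, run it on $(Q,P)$, and reject if it succeeds.

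Step 3. If no decision was made, go to Step 1.

### Exactness of the test

The cost is expressed through two measures of spread, which are finite for every law and unknown to the test:

$$v(P)=E\min\{(Y-Y^*)^2,M^2\},$$
$$s(P)=\min\{x\ge0:\Pr(|Y-Y^*|>x)\le\alpha^3/8\}.$$

Write $v=v(P)+v(Q)$ and $s=s(P)+s(Q)$.

**Lemma 3.1.** There is a constant $C_1\ge1$, depending only on $J$, such that whenever $|\tau|\le b$, the output of Algorithm 1 satisfies

$$EW=\tau,\qquad |W|\le C_1M,\qquad EW^2\le C_1(v+\tau^2).$$

The algorithm uses at most $C(1+s^2/M^2)$ observations on average. Exchanging $P$ and $Q$ changes the law of $W$ into that of $-W$.

**Proof:** The last claim follows from Step 0. For the others it suffices, by symmetry, to treat the case of heads. The bound on $|W|$ is immediate from (5). Put $\tau_0=\theta_0(Q)-\theta_0(P)$. Since $|\theta_R-\theta_0|\le R$, we have $|\tau_0|\le M$.

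*(a) The spread of $D$.* The number $\theta_0(P)$ lies in $[q_P(\alpha),q_P(1-\alpha)]$. Hence each of the events $\{Y^*\le\theta_0(P)\}$ and $\{Y^*\ge\theta_0(P)\}$ has probability at least $\alpha$. Conditioning on $Y$ gives

$$\Pr(|Y-\theta_0(P)|>x)\le\alpha^{-1}\Pr(|Y-Y^*|>x),\qquad x\ge0, \tag{6}$$

and the same holds for $Q$. Moreover,

$$|D|\le|\tau_0|+|Y-\theta_0(P)|+|Z-\theta_0(Q)|. \tag{7}$$

It follows that $\Pr(|D|>M+s)\le\alpha^2/4$.

Since $R\le M$, formula (3) gives $|\theta_R(P)-\theta_0(P)|\le\|J\|\sqrt{v(P)}$. Hence $\tau_0^2\le C(v+\tau^2)$. Truncating the terms of (7) at $M$ and using (6), we obtain

$$E\min\{D^2,M^2\}\le C(v+\tau^2). \tag{8}$$

*(b) The pilot.* Let

$$B_0=\max\{q_Q(1-\alpha)-q_P(\alpha),\ q_P(1-\alpha)-q_Q(\alpha)\}.$$

This is the largest value of $|q_Q(u')-q_P(u)|$ for $u,u'\in[\alpha,1-\alpha]$. If $r<B_0$, then $\Pr(|D|>r)\ge\alpha^2$, because $Y$ and $Z$ fall independently in the two relevant tails.

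Put $\rho=\alpha/8<1/16$. By Hoeffding's inequality, the observed fraction at level $\ell$ deviates from its mean by $\alpha^2/4$ or more, in a specified direction, with probability at most $e^{-m(\ell+1)\alpha^4/8}\le\rho^{\ell+1}$. This bounds the probability of stopping when $2^\ell M<B_0$. It also bounds the probability of continuing when $2^\ell M\ge M+s$. Therefore

$$\Pr(B<B_0)\le\frac{\rho}{1-\rho}<\alpha,\qquad EB^2\le4(M+s)^2\sum_{k\ge0}(4\rho)^k\le6(M+s)^2. \tag{9}$$

The pilot passes level $0$ only if one of its first $m$ copies has $|D|>M$. Thus

$$M^2\Pr(B>M)\le m\,E\min\{D^2,M^2\}. \tag{10}$$

*(c) The mean.* For fixed $r$, two applications of (4) give

$$t(r):=E[w_1w_2\psi_r(Z-Y)]=\iint J(u)J(u')\,\psi_r(q_Q(u')-q_P(u))\,du\,du'.$$

Hence $|t(r)|\le r$, and $t(r)=\tau_0$ for all $r\ge B_0$.

Given $(B,w_3)$, the variable $\Gamma$ has mean $g((t(B)-t(M))/M)$. This includes the case $B=M$, since $g(0)=0$.

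Let $q_B$ be the quantile function of $B$. By (9), $q_B(u)\ge B_0$ for every $u\ge\alpha$. Applying (4) to the pilot, we get

$$E[Mw_3\Gamma]=M\int J(u)\,g\Big(\frac{t(q_B(u))-t(M)}M\Big)du=Mg\Big(\frac{\tau_0-t(M)}M\Big)=\tau_0-t(M).$$

The last equality holds because $|\tau_0-t(M)|\le2M$. So the first two terms of (5) have total mean $\tau_0$. By (3) and (4), the last two have total mean $\tau-\tau_0$. Hence $EW=\tau$.

*(d) The second moment.* The first term of (5) has second moment at most $K^4E\min\{D^2,M^2\}$. That of the second is at most $CM^2\Pr(B>M)$. Those of the last two are at most $K^2v(Q)$ and $K^2v(P)$. Now use (8) and (10).

*(e) The cost.* Step 1 costs at most $C$ on average. A pilot that stops at level $\ell$ uses $m(\ell+1)(\ell+2)\le2m4^\ell$ observations, so Step 2 costs at most $C\,EB^2/M^2$. By Lemma 2.2, Step 3 obeys the same bound. Now use (9). ∎

**Lemma 3.2.** Let $r(P,Q)$ be the success probability of Algorithm 2. If $|\tau|\le b$, then

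$$r(P,Q)=e^{-\tau/T}\,r(Q,P).$$

If also $\tau\le0$, then $r(P,Q)\ge1/8$.

**Proof:** Condition on $\hat v$. Since $L\ge64C_1M/T$, we have $|\kappa W|\le1/2$. Let $\mathcal L$ be the law of $W$. The kept values form a Poisson process with intensity $\frac L2(1+\kappa x)\mathcal L(dx)$, whose total mass is $L/2+\tau/(2T)$. The conditional success probability is therefore

$$e^{-L/2-\tau/(2T)}\sum_{k\ge0}\frac{(L/2)^k}{k!}\,E\min\Big\{\prod_{l=1}^k(1+\kappa W_l),\ \prod_{l=1}^k(1-\kappa W_l)\Big\},$$

where the $W_l$ are independent with law $\mathcal L$. Exchanging $P$ and $Q$ changes the signs of $\tau$ and of the $W_l$. It leaves the series and the law of $\hat v$ unchanged. This proves the identity.

Next, the event $\mathcal E=\{MT+2\hat v\ge v\}$ has probability at least $1/2$. It is certain if $v\le MT$. Otherwise, each term averaged in Step 1 has mean $v$ and variance at most $2M^2v$. Chebyshev's inequality then gives $\Pr(\hat v<v/2)\le MT/(2v)\le1/2$.

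Suppose that $\tau\le0$, put $x=|\tau|/T$, and condition on a value of $\hat v$ in $\mathcal E$. By Lemma 3.1 and $\tau^2\le M|\tau|$,

$$\gamma:=\frac{EW^2}{LT^2}\le\frac{1+x}{64}.$$

Let $\phi(y)=\ln\frac{1+y}{1-y}$ and $H=\sum_{W\text{ kept}}\phi(\kappa W)$. Step 3 succeeds with probability $\min\{1,e^{-H}\}$. For $|y|\le1/2$, the power series gives $|\phi(y)-2y|\le y^2/2$, and hence

$$(1+y)\phi(y)\le2y+3y^2,\qquad(1+y)\phi(y)^2\le8y^2.$$

The formulas for the mean and variance of a Poisson sum now yield

$$EH\le-x+\tfrac32\gamma\le1-\tfrac12(1+x),\qquad\operatorname{Var}H\le4\gamma\le\tfrac1{16}(1+x).$$

By Chebyshev's inequality, $\Pr(H>1)\le1/4$. Removing the conditioning gives $r(P,Q)\ge\frac12\cdot\frac34e^{-1}>\frac18$. ∎

**Theorem 3.1.** Suppose that Assumption 2.2 holds. Let $P$ and $Q$ be any laws on the real line with $|\theta_R(Q)-\theta_R(P)|\le b$. Then Algorithm 3 satisfies

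$$a(P,Q)=\frac1{1+\exp\{(\theta_R(Q)-\theta_R(P))/T\}}, \tag{11}$$

$$n(P,Q)\le C\Big(1+\frac{b+R}T+\frac{v+s^2}{T^2}\Big)<\infty. \tag{12}$$

In particular, if both variances are at most $\sigma^2$, a number that the test need not know, then

$$n(P,Q)\le C\Big(1+\frac{b+R}T+\frac{\sigma^2}{T^2}\Big). \tag{13}$$

**Proof:** A round of Algorithm 3 accepts with probability $r(P,Q)/2$ and rejects with probability $r(Q,P)/2$. By Lemma 3.2, the sum of these is at least $1/16$ and their ratio is $e^{-\tau/T}$. This proves (11), and shows that there are at most 16 rounds on average.

By Lemma 3.1, the expected cost of a round is at most

$$4\lceil16M/T\rceil+C(1+s^2/M^2)\,EL,\qquad EL=64C_1(M/T+2v/T^2).$$

Since $T\le M$ and $v\le2M^2$, we have $EL\le CM^2/T^2$. Hence $(s^2/M^2)EL\le Cs^2/T^2$, and Wald's identity gives (12). Finally, $v\le4\sigma^2$, and Chebyshev's inequality gives $s^2\le C\sigma^2$. This proves (13). ∎

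The functional $\theta_R$ does not involve $T$, so the test can be used at a different temperature in each iteration.

**Corollary 3.1.** Suppose that Assumptions 2.1 and 2.2 hold, and that $F(i)=\theta_R(P_i)$ changes by at most $b$ between neighbors. For any sequence of positive temperatures, SA with Algorithm 3 has the same law, as a process, as noise-free SA on $F$ with Barker's rule.

For example, with a symmetric $J$ and normal noise we have $F=f$. The variances may be unknown, may depend on the state, and need no known bound. Thus the unknown-variance problem of Ceperley and Dewing (1999) has an exact solution once sequential sampling and a bound on the increments are allowed.

## COMPUTATIONAL EFFORT

Let $\delta_x$ be the unit mass at $x$. For a given test, write $a_0=a(\delta_0,\delta_0)$ and $n_0=n(\delta_0,\delta_0)$.

**Lemma 4.1.** Suppose that $a_0\ge1/2$ and $Q(\{0\})=z\in(0,1)$. Then

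$$|a(\delta_0,Q)-a_0|\le(1-z)n_0,\qquad|a(Q,\delta_0)-a_0|\le(1-z)n_0, \tag{14}$$

$$a(\delta_0,Q)\ge\tfrac12z^{2n_0}. \tag{15}$$

**Proof:** Fix the internal randomness of the test, and let $\nu$ be the number of observations it takes on $(\delta_0,\delta_0)$. When one of the two laws is replaced by $Q$, the run is unchanged with probability at least $z^\nu\ge1-(1-z)\nu$. Averaging gives (14). By Jensen's inequality,

$$a(\delta_0,Q)\ge E[z^\nu;\text{accept}]\ge a_0z^{n_0/a_0},$$

which gives (15). ∎

### Optimality for the trimmed objective

**Theorem 4.1.** Suppose that a test satisfies (11) for all pairs with $|\tau|\le b$. Let $P$ be normal with variance $\sigma^2$. Then

$$n_0\ge\frac R{4T},\qquad1+n_0\ge\frac{cb}T,\qquad n(P,P)\ge\frac{\sigma^2}{4T^2}.$$

Thus (13) gives the optimal order of the largest value of $1+n$ over such pairs with variances at most $\sigma^2$.

**Proof:** Here $a_0=1/2$. For the first bound, take $Q=(1-h)\delta_0+h\delta_R$ with $h$ small. Then $\theta_R(Q)=hR$, and (14) gives

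$$hn_0\ge\tfrac12-(1+e^{hR/T})^{-1}.$$

Divide by $h$ and let $h\to0$.

For the second bound, take $Q=\frac\alpha2\delta_0+(1-\frac\alpha2)\delta_b$. Then $\theta_R(Q)=b-\frac\alpha2\min\{b,R\}$, which lies in $[b/2,b]$. By (11) and (15), $\frac12(\alpha/2)^{2n_0}\le e^{-b/(2T)}$. Take logarithms.

For the third bound, let $Q$ be $P$ translated by a small $h$. By Wald's identity, the relative entropy of the run on $(P,P)$ with respect to the run on $(P,Q)$ is at most $n(P,P)h^2/(2\sigma^2)$. It is at least the relative entropy of the two decisions, which by (11) equals $\ln\cosh(h/(2T))$. Let $h\to0$. ∎

The second bound also shows that no test with finite expected cost satisfies (11) without a restriction on the increments.

### The expected value objective

We return to problem (1). Fix $1<p\le2$ and $\sigma,b,T>0$. Let $\mathcal C$ be the class of all problems, of any size, that satisfy Assumptions 2.1 and 2.2 together with

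$$E|Y(i,\omega)-f(i)|^p\le\sigma^p,\qquad|f(j)-f(i)|\le b\qquad(i\in S,\ j\in N(i)).$$

**Definition 4.1:** A test is *$\varepsilon$-faithful* if $a_0\ge1/2$ and, for every problem in $\mathcal C$, its chain is irreducible with a stationary distribution of the form (2), where $\max_i|F(i)-f(i)|\le\varepsilon$.

The condition on $a_0$ prevents a test from saving observations by almost never moving. Reversibility is not required. Below, $C_p$ and $c_p$ depend only on $p$ and the fixed $J$, and

$$\Lambda=(\sigma^p/\varepsilon)^{1/(p-1)}.$$

For $p=2$ this is $\sigma^2/\varepsilon$.

**Theorem 4.2.**

(i) Let $0<\varepsilon\le T$. Run Algorithm 3 with $R=(4\|J\|)^{1/(p-1)}\Lambda$ and with $b+2\varepsilon$ in place of $b$. On every problem in $\mathcal C$ it produces exactly the noise-free Barker chain of an objective $F$ with $\max_i|F(i)-f(i)|\le\varepsilon$. In particular it is $\varepsilon$-faithful, and for all neighbors $i,j$,

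$$n(P_i,P_j)\le C_p\Big(1+\frac\Lambda T+\frac bT\Big).$$

(ii) Let $0<\varepsilon\le\min\{T,b/8\}$. Every $\varepsilon$-faithful test satisfies

$$1+n_0\ge c_p\Big(\frac\Lambda T+\frac b{T\ln(2+b/\sigma)}\Big).$$

(iii) A test whose number of observations is bounded by a constant is not $\varepsilon$-faithful for any finite $\varepsilon$.

**Proof:** *(i)* Put $F(i)=\theta_R(P_i)$. Lemma 2.1 gives $|F(i)-f(i)|\le\varepsilon$. So $F$ changes by at most $b+2\varepsilon$ between neighbors, and Theorem 3.1 applies. Since $M\ge R$,

$$v(P_i)\le4\sigma^pM^{2-p}\le4\sigma^pR^{1-p}M\le\varepsilon M\le TM.$$

Also $\sigma\le M$, because either $\sigma\le\varepsilon\le T$, or $\sigma>\varepsilon$ and then $\sigma\le\Lambda\le R$. Markov's inequality gives $s(P_i)\le C\sigma$, and therefore

$$s(P_i)^2\le C\sigma^pM^{2-p}\le CTM.$$

The right side of (12) is thus at most $CM/T$, as required.

*(ii)* A law with masses $h$ and $1-h$ at two points a distance $x$ apart has $p$th absolute central moment at most $2hx^p$.

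Put $x=8^{-1/(p-1)}\Lambda$. If $x\le4\varepsilon$, then $\Lambda/T\le C_p$ and the first term needs no proof. Otherwise let $h=4\varepsilon/x$ and $Q=(1-h)\delta_0+h\delta_x$. The mean of $Q$ is $4\varepsilon$, and $2hx^p=\sigma^p$. So the two-state problem with laws $\delta_0$ and $Q$ belongs to $\mathcal C$. Faithfulness gives

$$a(\delta_0,Q)\le e^{-2\varepsilon/T}a(Q,\delta_0).$$

By (14), $a_0-hn_0\le e^{-2\varepsilon/T}(a_0+hn_0)$. Hence $hn_0\ge\frac12\tanh(\varepsilon/T)\ge\varepsilon/(3T)$, that is, $n_0\ge x/(12T)$.

For the second term, take $h=\frac12\min\{1,(\sigma/b)^p\}$ and $Q=h\delta_0+(1-h)\delta_b$. The two-state problem again belongs to $\mathcal C$, and the mean of $Q$ is at least $b/2$. Faithfulness and (15) give

$$\tfrac12h^{2n_0}\le e^{-(b/2-2\varepsilon)/T}\le e^{-b/(4T)}.$$

Since $\ln2\le\ln(1/h)\le3\ln(2+b/\sigma)$, the bound follows.

*(iii)* Suppose that an $\varepsilon$-faithful test uses at most $\nu$ observations. We claim that

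$$a(P,Q)\,a(Q,Q')\,a(Q',P)=a(Q,P)\,a(Q',Q)\,a(P,Q') \tag{16}$$

for all finitely supported laws $P,Q,Q'$.

Assume first that the three laws obey the moment bound and that their means differ pairwise by at most $b$. Consider a path of $3k+1$ states with laws $P,Q,Q',P,Q,Q',\dots,P$. This problem is in $\mathcal C$. Its chain is an irreducible birth and death chain, so all six factors in (16) are positive.

Let $\chi$ be the ratio of the left side of (16) to the right side. The stationary probabilities of the two end states have ratio $\chi^k$. Those states have the same value of $f$ and one neighbor each, so $|k\ln\chi|\le2\varepsilon/T$ for every $k$. Hence $\chi=1$.

Now fix any finite set of real numbers containing $0$. Because the sample size is bounded, $a(P,Q)$ is a polynomial in the masses of laws $P,Q$ on that set. We have proved (16) for all triples close enough to $(\delta_0,\delta_0,\delta_0)$. These triples contain a nonempty open subset of the product of the three probability simplices. The polynomial identity therefore holds on the whole product, which proves the claim.

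Finally, fix $m\ge1$, let $h=\frac12\min\{1,(\sigma/(mb))^p\}$, and put

$$Q_k=h\delta_0+(1-h)\delta_{kb},\qquad k=0,\dots,m.$$

The path with these laws belongs to $\mathcal C$, and $f$ increases along it by at least $mb/2$. Considering the runs in which every observation is zero gives $a(Q_k,Q_l)\ge h^\nu/2$ for all $k,l$. Applying (16) repeatedly, and then faithfulness, we obtain

$$\frac{h^\nu}2\le\frac{a(Q_0,Q_m)}{a(Q_m,Q_0)}=\prod_{k=0}^{m-1}\frac{a(Q_k,Q_{k+1})}{a(Q_{k+1},Q_k)}\le e^{-(mb/2-2\varepsilon)/T}.$$

The left side decreases polynomially in $m$ and the right side exponentially. This is a contradiction for large $m$. ∎

Rare outliers lead to the same exponent $1/(p-1)$ in the gradient-query lower bound of Chen *et al.* (2026). The accumulation of errors along a path, used at the start of (iii), appears in Zhang *et al.* (2020).

Letting $\varepsilon\to0$ in (ii) shows that a $0$-faithful test has infinite expected cost. Some change of the objective is therefore unavoidable.

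Part (iii) applies to the test of Alkhamis (2006) with any fixed sample size and critical value. Over the class $\mathcal C$, its stationary probabilities differ from the Gibbs probabilities by unbounded factors. This does not conflict with the convergence of his best-average estimator.

**Corollary 4.1.** In the setting of Theorem 4.2(i), compare the noisy chain with the noise-free Metropolis chain for $f$ at the same temperature.

(a) Their stationary probabilities agree within a factor $e^{2\varepsilon/T}$.

(b) The spectral gap of the noisy chain is at least $\frac12e^{-4\varepsilon/T}$ times that of the Metropolis chain.

(c) Let $V_k(i)$ count the visits to $i$ in the first $k$ iterations. Almost surely, for all large $k$, every maximizer of $V_k(i)/|N(i)|$ satisfies $f(i)\le\min f+2\varepsilon$.

**Proof:** Replacing $f$ by $F$ changes each weight in (2), and hence the sum of the weights, by a factor of at most $e^{\varepsilon/T}$. This proves (a).

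Before normalization, the equilibrium flow along an edge is $\min\{e^{-f(i)/T},e^{-f(j)/T}\}$ for the Metropolis chain and $1/(e^{F(i)/T}+e^{F(j)/T})$ for the noisy chain. After normalization, the second is at least $\frac12e^{-2\varepsilon/T}$ times the first. The same comparison then holds for the Dirichlet forms. By (a), stationary variances differ by a factor of at most $e^{2\varepsilon/T}$. The variational formula for the gap gives (b).

By the ergodic theorem, $V_k(i)/(k|N(i)|)$ converges almost surely to a constant multiple of $e^{-F(i)/T}$. Its maximizers eventually minimize $F$, which gives (c). ∎

## CONCLUSION

With independent replications and a bound on the increments of the trimmed objective, a sequential test makes noisy annealing identical in law to noise-free Barker annealing on that objective, whatever the noise. Under a known $p$th moment bound, the trimmed objective can be made uniformly close to the expected cost. The equilibrium and the relaxation time bound of noise-free annealing are then retained, up to constant factors, at an average cost per iteration that is independent of the size of the problem.

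The lower bounds concern memoryless tests and do not cover algorithms that store earlier estimates. A logarithmic gap remains in the term $b/T$ of Theorem 4.2. The constants in the construction are large, and we have neither optimized them nor carried out numerical experiments.

## REFERENCES

**Alkhamis, T. M. 2006.** An efficient simulated annealing algorithm for stochastic systems. Kuwait Journal of Science and Engineering **33**(2): 47-68.

**Alrefaei, M. H. & Andradóttir, S. 1999.** A simulated annealing algorithm with constant temperature for discrete stochastic optimization. Management Science **45**: 748-764.

**Ball, R., Branke, J. & Meisel, S. 2018.** Optimal sampling for simulated annealing under noise. INFORMS Journal on Computing **30**: 200-215.

**Barker, A. A. 1965.** Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. Australian Journal of Physics **18**: 119-133.

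**Bickel, P. J. 1975.** One-step Huber estimates in the linear model. Journal of the American Statistical Association **70**: 428-434.

**Bouttier, C. & Gavra, I. 2019.** Convergence rate of a simulated annealing algorithm with noisy observations. Journal of Machine Learning Research **20**(4): 1-45.

**Ceperley, D. M. & Dewing, M. 1999.** The penalty method for random walks with uncertain energies. Journal of Chemical Physics **110**: 9812-9820.

**Chen, F., Chewi, S., Daskalakis, C. & Rakhlin, A. 2026.** High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

**Gelfand, S. B. & Mitter, S. K. 1989.** Simulated annealing with noisy or imprecise energy measurements. Journal of Optimization Theory and Applications **62**: 49-62.

**Gonçalves, F. B., Łatuszyński, K. & Roberts, G. O. 2017.** Barker's algorithm for Bayesian inference with intractable likelihoods. Brazilian Journal of Probability and Statistics **31**: 732-745.

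**Gutjahr, W. J. & Pflug, G. C. 1996.** Simulated annealing for noisy cost functions. Journal of Global Optimization **8**: 1-13.

**Holtz, O., Nazarov, F. & Peres, Y. 2011.** New coins from old, smoothly. Constructive Approximation **33**: 331-363.

**Jacob, P. E. & Thiery, A. H. 2015.** On nonnegative unbiased estimators. Annals of Statistics **43**: 769-784.

**Koskela, J., Karvonen, T., Łatuszyński, K. & Spanò, D. 2025.** A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

**Sanderski, I., Gentinetta, G. & Carleo, G. 2026.** Unbiased sampling from Boltzmann distributions with noisy energies. arXiv:2609.01204.

**Stigler, S. M. 1973.** The asymptotic distribution of the trimmed mean. Annals of Statistics **1**: 472-477.

**Zhang, R., Cooper, A. F. & De Sa, C. 2020.** Asymptotically optimal exact minibatch Metropolis-Hastings. Advances in Neural Information Processing Systems **33**. arXiv:2006.11677.
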